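# An Exponential Lower Bound for the Clarkson–Lin Algorithm for a Search Game in Discrete Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

A hider selects one of $n$ locations, each with its own search time and detection probability, and a searcher inspects them one at a time. The payoff to the hider is the expected time to detection. Clarkson and Lin solve this zero-sum game with a cutting plane algorithm that keeps each hiding probability above a small floor. We construct games, with rational data of $O(n)$ bits each, on which their algorithm with their suggested floors needs more than $2^{n-4}$ iterations, for every tolerance and however ties are broken. During the first $2^{n-4}$ iterations, its hiding strategy guarantees at most a fraction $2^{-n}$ of the value. The worst case remains exponential if the floors are replaced by any valid power law in the equalizing hiding strategy. Conversely, with the suggested floors and data of polynomial length, the algorithm reaches any fixed accuracy within $(O(\log^* n))^n$ iterations.

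## 1 Introduction

Consider a zero-sum game $G$ in which a hider occupies one of $n$ boxes, and a searcher looks in one box after another until the hider is found. A look in box $i$ lasts $t_i>0$ time units. If the hider is there, the look succeeds with probability $\alpha_i\in(0,1)$, independently of earlier looks. The hider receives the expected duration of the search.

Bram (1963) introduces the game with unit search times. Clarkson et al. (2023) prove that both players have optimal strategies in general, and Bui et al. (2024) solve the case of equal detection probabilities. In that case the hider should use the *equalizing strategy* $\mathbf p_0$, which chooses box $i$ with probability proportional to $t_i/\alpha_i$. Few other cases have closed-form solutions; see Lidbetter (2025) for a review.

For the general case, Clarkson and Lin (2023) develop an algorithm that alternates between solving a finite game and adding a best response to the searcher's repertoire. To keep the payoffs finite, they derive a positive lower bound on each optimal hiding probability, and impose a slightly smaller *floor* on the hider. They prove termination by a compactness argument, which gives no rate. Their experiments are encouraging: random games with eight boxes need 113 iterations on average for a relative error of $10^{-6}$. It is natural to ask whether termination can be strengthened to a polynomial bound.

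This paper shows that it cannot. All our results count iterations in exact arithmetic, starting from the initial repertoire that Clarkson and Lin prescribe. With their suggested floors, we construct games in which the algorithm counts in binary through $2^{n-4}$ subsets of the boxes. Meanwhile, its lower bound on the value is too small by a factor of at least $2^n$, and its upper bound is too large by at least 30%. Each of these linear programs has a unique solution, and the result holds for every choice of best responses.

The suggested floors can be extremely small, so one might hope that a better bound on the optimal hiding probabilities would remove the difficulty. A second construction shows that the worst case stays exponential for every valid bound of the form $c\,p_{0,i}^{\,k}$, although the error that persists is then exponentially small. We also prove an upper bound. For the suggested floors, fixed accuracy and data of polynomial length, it shows that our exponent $n-4$ is tight up to a factor $O(\log\log^* n)$, where $\log^*$ is the iterated logarithm.

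The algorithm is an instance of the cutting plane method of Kelley (1960), which is known to be slow on some convex functions. The standard example, due to Nemirovski and presented in Nesterov (2004, Section 3.3), takes exponentially many steps by choosing adversarially among the solutions of each subproblem. Zhang and Sandholm (2024) prove exponential lower bounds for the related double oracle algorithm. Their examples either break ties adversarially or give both players exponentially many pure strategies. These results do not apply to $G$, where the hider has only $n$ pure strategies, the initial repertoire is fixed, and every cut is determined by the $2n$ numbers $t_i,\alpha_i$ through an index rule. We know of no earlier lower bound for the algorithm on this game. By contrast, Hellerstein et al. (2019) show that finite games with a best-response oracle can be solved in polynomial time by other methods.

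Making an optimization algorithm run a counter is an idea that goes back to Klee and Minty (1972). The cuts in our counter have the form proposed by Dantzig (1959) for integer programs: the variables now at zero must sum to at least one. Our task is to make a search game produce such cuts, and to make its digits return exactly to zero.

Section 2 recalls the algorithm and derives estimates of the payoffs. Section 3 proves the lower bound. Section 4 treats larger floors and proves the upper bound, and Section 5 concludes.

## 2 Preliminaries

Write
$$q_i\equiv1-\alpha_i,\qquad w_i\equiv t_i/\alpha_i,\qquad M\equiv\sum_i w_i,$$
so that $p_{0,i}=w_i/M$. A *search sequence* $\xi$ is an infinite list of boxes. Let $u(i,\xi)$ be the expected time to detection when the hider is in box $i$. For a hiding strategy $\mathbf p$, let $u(\mathbf p,\xi)\equiv\sum_i p_iu(i,\xi)$ and $u(\mathbf p)\equiv\min_\xi u(\mathbf p,\xi)$. The value of $G$ is $v^*=\max_{\mathbf p}u(\mathbf p)$.

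**Definition 1.** Given $\mathbf p$ with positive entries, let $x_i\equiv p_i/w_i$. The $(k+1)$th search of box $i$ has *index* $x_iq_i^k$. A *Gittins search sequence* against $\mathbf p$ lists all searches in nonincreasing order of index.

By a result of Blackwell, reported in Matula (1964), every such sequence attains $u(\mathbf p)$. The next proposition collects Lemmas 6 and 7 and Proposition 8 of Clarkson and Lin (2023).

**Proposition 2.** Let $\mathbf p^*$ be an optimal hiding strategy and $i$ any box.

(i) It is impossible that $u(i,\xi)>v^*$ for all Gittins search sequences $\xi$ against $\mathbf p^*$, or that $u(i,\xi)<v^*$ for all of them.

(ii) $w_i\le v^*\le M$.

(iii) $p_i^*\ge\eta_i$, where
$$\eta_i\equiv\frac{w_i}{w_i+\sum_{j\ne i}\omega_j},\qquad \omega_j\equiv w_j\,q_j^{-\lfloor M/t_j\rfloor}.\tag{1}$$

The algorithm uses a tolerance $\epsilon>0$ and floors $\delta_i>0$. Call the floors *valid* if $\delta_i<p_i^*$ for every $i$ and every optimal $\mathbf p^*$. Clarkson and Lin require $\delta_i<\eta_i$ and suggest $\delta_i=0.99\,\eta_i$.

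**Algorithm 3** (Clarkson and Lin, 2023).

1. Form $\mathcal D_1$ from the $n$ Gittins search sequences against $\mathbf p_0$ that break every tie according to a fixed cyclic shift of the list of boxes. Set $k=1$.
2. Maximize $v$ subject to $v\le u(\mathbf p,\xi)$ for all $\xi\in\mathcal D_k$, $\ p_i\ge\delta_i$ for all $i$, and $\sum_ip_i=1$. Call the solution $(\mathbf p_k,U_k)$.
3. Choose any Gittins search sequence $\xi_k$ against $\mathbf p_k$, and set $L_k=u(\mathbf p_k)$.
4. Stop if $U_k/L_k-1<\epsilon$ and no floor is binding. Otherwise set $\mathcal D_{k+1}=\mathcal D_k\cup\{\xi_k\}$, increase $k$, and return to step 2.

With valid floors, $L_k\le v^*\le U_k$. Moreover, no mixture of the sequences in $\mathcal D_k$ holds the payoff below $U_k$, because the hider can play $\mathbf p_k$.

We next give two lemmas that estimate payoffs. Define
$$F_j(r)\equiv t_j\sum_{k\ge0}\min(1,rq_j^k),\qquad f(r)\equiv\begin{cases}r,&0<r\le1,\\1+\ln r,&r>1.\end{cases}$$
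The function $f$ is increasing and concave.

**Lemma 4.** Let $\xi$ be a Gittins search sequence against $\mathbf p$. For $j\neq i$, let $T_{ij}$ be the expected time spent in box $j$ when the hider is in box $i$, so that $u(i,\xi)=w_i+\sum_{j\ne i}T_{ij}$.

(i) $F_j(x_j/x_i)-\alpha_iw_j\le T_{ij}\le F_j(x_j/x_i)$.

(ii) $(w_j-t_j)f(r)\le F_j(r)\le w_jf(r)$ and $|F_j(r)-F_j(r')|\le w_j|\ln(r/r')|$.

(iii) The searches of box $j$ that follow the first search of box $i$ contribute at most $q_iw_jf(1/q_i)$ to $T_{ij}$.

**Proof.** Let $r=x_j/x_i$. The $(k+1)$th search of box $j$ is carried out with probability $q_i^m$, where $m$ is the number of searches of box $i$ that precede it. If $rq_j^k>1$, then $m=0$. Otherwise, the index rule gives $q_i^m\le rq_j^k$, and either $m=0$ or $q_i^{m-1}\ge rq_j^k$. Hence
$$q_i\,rq_j^k\le q_i^m\le rq_j^k\qquad\text{whenever }rq_j^k\le1.\tag{2}$$
The terms $rq_j^k$ that are at most 1 sum to at most $1/\alpha_j$, which proves (i).

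For $r\le1$ we have $F_j(r)=w_jr$. For $r>1$, apart from isolated points, the derivative of $F_j$ with respect to $\ln r$ is $t_j$ times the sum of the terms $rq_j^k$ below 1. This derivative lies in $[q_jw_j,w_j]$, and $q_jw_j=w_j-t_j$, so (ii) follows.

For (iii), the $(k+1)$th such search has index at most $x_iq_j^k$. It is therefore carried out with probability at most $\min(q_i,q_j^k)$. The total contribution is at most $q_iF_j(1/q_i)$. ∎

**Lemma 5.** Let $\xi,\xi'\in\mathcal D_1$.

(i) Let $A_i$ be the total search time of the boxes that follow $i$ in the tie-breaking order of $\xi$. Then $u(i,\xi)=M-\alpha_i(A_i+\rho_i)$, where $0\le\rho_i\le\sum_jq_jw_j$.

(ii) There are numbers $\mu_{ij}=\mu_{ji}\in[t_it_j,\,t_iw_j]$ such that, for every $\mathbf p$,
$$u(\mathbf p,\xi')-u(\mathbf p,\xi)=\sum\mu_{ij}(x_i-x_j).$$
The sum is over the pairs in which $i$ precedes $j$ in the order of $\xi$, and follows $j$ in the order of $\xi'$.

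**Proof.** Suppose the hider is in box $i$. The first search of box $j$ is carried out with probability $q_i$ if $j$ follows $i$, and with probability 1 otherwise. Applying (2) with $r=1$ to the later searches gives (i).

Part (ii) is the usual interchange argument. The two sequences order a pair of searches differently only if these are the $(k+1)$th search of $i$ and the $(l+1)$th search of $j$, where $q_i^k=q_j^l$ and $(i,j)$ is a pair in the sum. Reversing these searches changes the payoff by
$$t_jp_i\alpha_iq_i^k-t_ip_j\alpha_jq_j^l=t_it_jq_j^l(x_i-x_j).$$
Sum over all such $(k,l)$, noting that $(0,0)$ is one of them. ∎

## 3 An Exponential Lower Bound

This section proves our main result.

**Theorem 6.** For each $n\ge6$ there is a game with $n$ boxes, whose data are rationals of $O(n)$ bits each, with the following property. Run Algorithm 3 with any $\epsilon>0$, any floors satisfying $2^{-n}\eta_i\le\delta_i<\eta_i$, and any choices in step 3. Then it performs more than $2^{n-4}$ iterations. For every $k\le2^{n-4}$, the linear program in step 2 has a unique solution, and
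$$L_k\le2^{-n}v^*,\qquad U_k\ge1.3\,v^*.$$
In the same game, $u(\mathbf p_0)\ge(1-2^{-n})v^*$.

Section 3.1 explains the idea informally. Section 3.2 gives conditions under which the algorithm counts in binary, and Section 3.3 builds a game that meets them.

### 3.1 Rationale of the Construction

Suppose the initial repertoire makes the hider prefer two boxes $Y$ and $Z$, so that all other boxes sit at their floors. A best response postpones those other boxes for a very long time. The hider can defeat this response by moving a little probability to any one of them.

Measure the probability moved to box $i$ by a suitably scaled variable $y_i$. If $S$ is the set of boxes currently raised above their floors, the new constraint is roughly
$$\sum_{i\notin S}y_i\ge1.\tag{3}$$
If the cost of $y_i$ grows geometrically with $i$, the cheapest solutions of the accumulated constraints have supports
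$$\emptyset,\ \{1\},\ \{2\},\ \{1,2\},\ \{3\},\ \{1,3\},\ \ldots$$

The difficulty is that (3) is only approximate. In moving from $\{1\}$ to $\{2\}$, the hider must return box 1 to its floor. This requires the constraint generated at $\emptyset$ to be at least as slack as the one generated at $\{1\}$. The natural effect goes the other way, because the newer sequence spends more time in box 1, which helps a hider who is elsewhere.

We overcome this effect with a *clock*. Two of the initial sequences tie $p_Y-p_Z$ to a weighted sum of the $y_i$, so this difference increases as the count advances. Each generated sequence divides its effort between $Y$ and $Z$ according to the clock reading at its creation. Older sequences therefore divide it less well, and their constraints are slacker.

### 3.2 Algorithm 3 Counts in Binary

Call two of the boxes $Y$ and $Z$, and number the others $1,\ldots,n-2$. This numbering need not agree with the list used in step 1. Boxes $1,\ldots,d$ are the *digits*, where $d\le n-2$. Identify $S\subseteq\{1,\ldots,d\}$ with the integer $\sum_{i\in S}2^{i-1}$, and order the sets accordingly. The notation $i\notin S$ always refers to $\{1,\ldots,n-2\}\setminus S$.

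Take affine coordinates $(s,\mathbf y)$ on the hyperplane $\sum_i p_i=1$, where each $y_i$ is a positive multiple of $p_i-\delta_i$. Define the *cell*
$$Q_S\equiv\{(s,\mathbf y):|s|\le0.01;\ \ 0.8\le y_i\le1.2\text{ for }i\in S;\ \ y_i=0\text{ for }i\notin S\}.$$
For constants $v_0$ and $\beta>0$, the rescaled payoff $V_\xi\equiv(u(\mathbf p,\xi)-v_0)/\beta$ is an affine function of $(s,\mathbf y)$. Write $\phi\approx_\tau\psi$ if the constant term and all coefficients of $\phi-\psi$ are at most $\tau$ in absolute value.

**Lemma 7.** Suppose there are vectors $\mathbf a,\mathbf c\in\mathbb R^{n-2}$ and positive numbers $\kappa,\nu,\tau$ with the following properties.

**(C1)** We have $a_1>0$, $\ c_d\le10^{-3}$, and $|a_i|\le c_i$ for all $i$. For $i<d$ we have $a_{i+1}\ge4a_i$ and $c_{i+1}\ge4c_i$, and for $i>d$ we have $c_i\ge4c_d$. Also $\nu\le1$ and $\kappa\le\tau\le a_1^2/(1000n)$.

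**(C2)** Two sequences $\xi_+,\xi_-\in\mathcal D_1$ have rescaled payoffs $V_+,V_-$ satisfying
$$V_\pm/\kappa\approx_\tau-\mathbf c\cdot\mathbf y\pm(s-\mathbf a\cdot\mathbf y).$$
On every cell, the floors of $Y$ and $Z$ hold, and $V_\xi\ge\min(V_+,V_-)$ for all $\xi\in\mathcal D_1$.

**(C3)** There is a twice differentiable function $h$ on $[-0.01,0.01]$, with $|h(0)+1|\le0.01$, $|h'|\le3$ and $h''\le-\nu$, such that every Gittins search sequence $\xi$ against a point $(s',\mathbf y')$ of any cell $Q_S$ satisfies
$$V_\xi\approx_{\nu\tau}h(s')+h'(s')(s-s')+\sum_{i\notin S}y_i.$$

Then Algorithm 3 performs at least $2^d$ iterations. For $k\le2^d$, its linear program has a unique solution, $\mathbf p_k$ lies in the cell of the set representing $k-1$, and $|U_k-v_0|\le\beta\tau$.

**Proof.** Let $e\equiv2n\tau\le a_1^2/500$. On any cell, functions related by $\approx_\tau$ differ by at most $e$. Also, $|\mathbf a\cdot\mathbf y|\le\mathbf c\cdot\mathbf y\le0.0016$ on any cell, so $|V_\pm|\le\kappa\le\tau$ there. Every tangent line of $h$ takes values in $[-1.1,-0.9]$ for $|s|\le0.01$.

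For $j\in S$, define
$$S_j\equiv\{1,\ldots,j-1\}\cup\{i\in S:i>j\},$$
so that $S_j<S$ and $S\setminus S_j=\{j\}$. Write $V_S$ for the rescaled payoff of the sequence generated in the iteration corresponding to $S$, and $H_S$ for its tangent line in (C3). We prove by induction on $S$ that the solution in this iteration is unique, lies in $Q_S$, and satisfies
$$V_+=V_-=V_{S_j}\quad\text{for all }j\in S,\tag{4}$$
where the common value is the rescaled optimum. For $S=\emptyset$, condition (4) just says $V_+=V_-$. Some floor binds whenever $S\ne\{1,\ldots,d\}$, so the algorithm cannot stop early. Assume the claim for all sets before $S$.

*Step 1: a candidate solution.* On $Q_S$, consider the map
$$s\mapsto s-\frac{V_+-V_-}{2\kappa},\qquad y_j\mapsto y_j-V_{S_j}+V_+\quad(j\in S).$$
The new $s$ is within $e$ of $\mathbf a\cdot\mathbf y$, and the new $y_j$ is within $2e$ of $-H_{S_j}(s)$. The map thus sends $Q_S$ into itself, and has a fixed point by Brouwer's theorem. This point satisfies (4), and we call it the candidate.

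*Step 2: the clock advances.* Take sets $S'<S''\le S$, and let $(\Delta s,\Delta\mathbf y)$ be the point for $S''$ minus the point for $S'$. We use the candidate when $S''=S$. Let $i$ be the largest element in which the two sets differ, so $i\in S''$.

If $l>i$ belongs to both sets, then $S'_l=S''_l$. Applying (4) with this set at both points gives $|\Delta y_l|\le3|\Delta s|+4e$. Both points also satisfy $|s-\mathbf a\cdot\mathbf y|\le e$. Therefore
$$\Delta s\ge0.8a_i-1.2\sum_{l<i}a_l-\sum_{l\le d}a_l\,(3|\Delta s|+4e)-2e\ \ge\ 0.4a_1-0.004|\Delta s|-3e,$$
and so
$$\Delta s\ge a_1/3.\tag{5}$$

*Step 3: feasibility.* We show that the candidate is feasible, with objective equal to the common value in (4). The floors and the constraints from $\mathcal D_1$ hold by (C2). Now take $S'<S$. If $S\setminus S'$ has at least two elements, then at the candidate
$$V_{S'}\ge-1.1+1.6-e>V_+.$$

Otherwise $S\setminus S'=\{j\}$, where $j$ is the largest element in which the sets differ. It follows that $S'\subseteq S_j$. If $S'=S_j$, the constraint holds with equality. If not, then $S'<S_j<S$, and by (5) their clock readings increase in this order.

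Since $h$ is concave, $H_{S'}-H_{S_j}$ is increasing. At the reading of $S_j$ it is at least $\nu(a_1/3)^2/2$, because $h''\le-\nu$. Hence, at the candidate,
$$V_{S'}-V_{S_j}\ge\nu a_1^2/18-2\nu e>0.$$

*Step 4: optimality and uniqueness.* Take any feasible point whose objective is at least that of the candidate, and now let $(\Delta s,\Delta\mathbf y)$ be its displacement from the candidate. None of the functions in (4) decreases, and $\Delta y_i\ge0$ for $i\notin S$. Put
$$B\equiv\sum_ic_i|\Delta y_i|,\qquad E\equiv\tau\Big(|\Delta s|+\sum_i|\Delta y_i|\Big).$$
Every $c_i$ is at least $a_1$, so $E\le10^{-3}(|\Delta s|+B)$. The inequalities for $V_+$ and $V_-$ give
$$\mathbf c\cdot\Delta\mathbf y+|\Delta s-\mathbf a\cdot\Delta\mathbf y|\le E.\tag{6}$$
In particular $|\Delta s|\le2B+E$, whence $|\Delta s|\le3B$ and $E\le0.004B$.

For $j\in S$, the inequality for $V_{S_j}$ gives
$$-\Delta y_j\le3|\Delta s|+E+\sum_{i>j,\ i\notin S}\Delta y_i\le10B+\sum_{i>j,\ i\notin S}\Delta y_i.$$
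By (C1), the numbers $c_j$ of the digits $j<i$ sum to at most $c_i/3$. Consequently,
$$B^-\equiv\sum_{j\in S}c_j\max(0,-\Delta y_j)\le\tfrac43\cdot10^{-2}B+\tfrac13B\le0.35B.$$
Thus $\mathbf c\cdot\Delta\mathbf y=B-2B^-\ge0.3B$, whereas (6) bounds the same quantity by $0.004B$. We conclude that $B=0$ and $\Delta s=0$, which completes the induction. ∎

### 3.3 Proof of Theorem 6

The game depends on a large integer $N$. Write $\tilde O(X)$ for a quantity of absolute value at most $(2^n\ln N)^{C_0}X$, where $C_0$ is an absolute constant. Applied to an affine function, the notation refers to its constant term and each coefficient.

We take $N=2^{Cn}$ and $\tau=N^{-1/2}$, where $C$ is a sufficiently large integer constant. Every term $\tilde O(1/N)$ below is then at most $\tau$. We will have $a_1\ge2^{-O(n)}$ uniformly in $N$, so $\tau\le a_1^2/(1000n)$ also holds.

*The game.* Let $d=n-4$, and call boxes $d+1$ and $d+2$ *slow*. List the boxes in the order
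$$Y,\ \ d+1,\ \ Z,\ \ 1,\ldots,d,\ \ d+2,$$
and give them the data in Table 1. Then $M=2N^3+O(N^2)$.

**Table 1.** The game of Theorem 6.

| Box | $t$ | $\alpha$ | $w$ |
|---|---|---|---|
| $Y$ and $Z$ | $1$ | $N^{-2}$ | $N^2$ |
| Digit $i$ | $8^{i-d-4}$ | $8^{i-d-4}$ | $1$ |
| Slow boxes | $N^3$ | $1-1/N$ | $N^4/(N-1)$ |

In (1), each digit has $M-1\le\ln\omega_j\le1.001M$, and each other box has $\ln\omega_j=O(N)$. There are at least two digits, so for every box $i$,
$$\ell_i\equiv\ln(1/\delta_i)\in[0.9M,\,1.1M].\tag{7}$$
Write $\Omega=\sum_l\omega_l$. Every box $i$ has $\eta_i/w_i\ge1/\Omega$, and a slow box $j$ has $\eta_j/w_j\le2/\Omega$. Hence
$$\delta_j/w_j\le2^{n+1}\,\delta_i/w_i\qquad\text{for slow }j\text{ and all }i.\tag{8}$$

Choose the coordinates and constants
$$s=p_Y-p_Z,\qquad p_i=\delta_i+\frac{M}{2N^2\ell_i}\,y_i,$$
$$v_0=M-\frac{3N}2,\qquad\beta=M,\qquad\kappa=\frac N{2M},\qquad\nu=\frac{N^2}M.$$
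Then $p_Y$ and $p_Z$ equal $(1\pm s)/2+\tilde O(N^{-2})$, so their floors hold on every cell.

*Conditions (C1) and (C2).* For $\xi\in\mathcal D_1$, let $m_i$ be the number of slow boxes that follow box $i$ in its tie-breaking order. Lemma 5(i) gives
$$M-u(i,\xi)=\alpha_iN^3\big(m_i+O(1/N)\big).$$
With $b_i\equiv\alpha_iM/(2\ell_i)$, it follows that
$$\frac{V_\xi}{\kappa}=3-\frac{2(M-u(\mathbf p,\xi))}N\ \approx_\tau\ 3-m_Y(1+s)-m_Z(1-s)-2\sum_{i=1}^{d+2}m_ib_iy_i.\tag{9}$$

Let $\xi_-$ be the sequence that starts at $Y$, and $\xi_+$ the one that starts at $Z$. For any digit $i$, the vector $(m_Y,m_Z,m_i,m_{d+1},m_{d+2})$ is $(2,1,1,1,0)$ under $\xi_-$ and $(1,2,2,0,1)$ under $\xi_+$. So (9) has the form required in (C2), with
$$(a_i,c_i)=(b_i,3b_i)\ \text{ for }i\le d,\qquad -a_{d+1}=c_{d+1}=b_{d+1},\qquad a_{d+2}=c_{d+2}=b_{d+2}.$$

By (7), $b_i\in[0.45\alpha_i,0.56\alpha_i]$, and (C1) follows. Every other cyclic shift has $m_Y+m_Z=1$. For such a shift, (9) gives $V_\xi/\kappa>1>V_\pm/\kappa$ on every cell. This proves (C2).

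*Condition (C3).* Let $\xi$ be any Gittins search sequence against $(s',\mathbf y')\in Q_S$. Call $Y$, $Z$ and the members of $S$ *live*, and call the other boxes *idle*. At this point $\ln x_j=\tilde O(1)$ for live $j$, while $\ln x_j=-\ell_j+\tilde O(1)$ for idle $j$. Also $x_Y/x_Z=r+\tilde O(N^{-2})$, where $r\equiv(1+s')/(1-s')$. We apply Lemma 4(i) and (ii) to each pair of boxes.

If $i$ is live, then $T_{ij}\le1$ for idle $j$, and $T_{ij}=\tilde O(1)$ for $j\in S$. Adding the time spent in $Y$ and $Z$ gives
$$u(Y,\xi)=N^2\big(1+f(1/r)\big)+\tilde O(1),\qquad u(Z,\xi)=N^2\big(1+f(r)\big)+\tilde O(1),\tag{10}$$
and $u(i,\xi)=\tilde O(N^2)$ for $i\in S$.

If $i$ is idle, then $T_{iY}$ and $T_{iZ}$ both equal $N^2\ell_i+\tilde O(N^3)$. Each digit $j$ has $w_j=1$, so $T_{ij}=O(N^3)$. Each slow box $j$ has $T_{ij}=\tilde O(N^3)$ by (8). Therefore
$$u(i,\xi)=2N^2\ell_i+\tilde O(N^3)\qquad\text{for }i\notin S.\tag{11}$$

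For any $\mathbf p$, we can write
$$u(\mathbf p,\xi)=\frac{1+s}2u(Y,\xi)+\frac{1-s}2u(Z,\xi)+\sum_{i=1}^{d+2}p_i\Big(u(i,\xi)-\frac{u(Y,\xi)+u(Z,\xi)}2\Big).\tag{12}$$
After division by $M$, the last sum is $\sum_{i\notin S}y_i+\tilde O(N^{-2})$. To handle the first two terms, define the even function
$$g(s)\equiv1+\frac{1+s}2f\Big(\frac{1-s}{1+s}\Big)+\frac{1-s}2f\Big(\frac{1+s}{1-s}\Big).$$
Differentiation gives
$$g'(s')=\frac{f(1/r)-f(r)}2,\qquad g''(s)=-\frac1{(1+|s|)^2}-\frac1{1-s^2}\le-1.$$
By (10), the first two terms of (12) sum to $N^2\big(g(s')+g'(s')(s-s')\big)+\tilde O(1)$. Hence (C3) holds with $h\equiv(N^2g-v_0)/M$, since the total error is $\tilde O(N^{-2})=\nu\,\tilde O(1/N)$.

*The bounds.* Lemma 7 now applies. The slow boxes are at their floors in iterations $1,\ldots,2^d$, so the algorithm stops in none of them. In each of these iterations,
$$U_k\ge v_0-M\tau\ge1.99N^3.$$
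Evaluating (12) at $\mathbf p_k$ itself, and using (7), (10) and (11), gives $L_k\le3N^2$.

It remains to estimate $v^*$. Under $\mathbf p_0$, each slow box has probability $\frac12-O(1/N)$. In any sequence, the first searches of the two slow boxes end no earlier than $N^3$ and $2N^3$, in some order. So $u(\mathbf p_0)\ge1.5N^3-O(N^2)$.

Conversely, let the searcher repeat the following cycle. She searches each box $i$ that is not slow $\lceil(\ln N)/\alpha_i\rceil$ times, and then searches the two slow boxes in an order fixed by one fair coin toss. The first part of the cycle lasts $\tilde O(N^2)$, and each cycle finds the hider with probability at least $1-1/N$. Therefore
$$1.5N^3-O(N^2)\le u(\mathbf p_0)\le v^*\le1.5N^3+\tilde O(N^2).$$
All the inequalities in Theorem 6 follow. ∎

## 4 Further Discussion on Algorithm 3

This section asks whether the algorithm can be repaired by raising its floors, and whether our lower bound can be increased substantially.

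### 4.1 Larger Floors

The floors in Theorem 6 are doubly exponentially small. A natural replacement for Proposition 2(iii) would be a power law in $p_{0,i}$. We first note how strong such a bound could be.

**Proposition 8.** Suppose that $c,k>0$, and that $p_i^*\ge c\,p_{0,i}^{\,k}$ holds for every game, optimal strategy $\mathbf p^*$ and box $i$. Then $k\ge2$ and $c\le1$.

**Proof.** For small $z>0$, take two boxes with $t_1=1$, $q_1=2z$ and $t_2=z$. Let $q_2$ be sufficiently small in terms of $z$. If $x_2>q_1x_1$, then any Gittins search sequence $\xi$ searches box 1 at most once before box 2. By Lemma 4(iii),
$$u(2,\xi)\le w_2+1+q_2w_1f(1/q_2)<1+2z<w_1\le v^*.$$
By Proposition 2(i), an optimal strategy must therefore have $x_2\le q_1x_1\le2z$. So $p_2^*=O(z^2)$, while $p_{0,2}/z\to1$ and $p_{0,1}\to1$ as $z\to0$. Both claims follow. ∎

Consequently, for any such bound, the floors $\delta_i=0.99\,c\,p_{0,i}^{\,k}$ satisfy the hypothesis of the next theorem for some $R$.

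**Theorem 9.** Fix an integer $R\ge2$. For each $n\ge4$ there is a game with $n$ boxes, whose data are rationals of $O_R(n)$ bits each, in which all floors satisfying
$$(p_{0,i}/2)^R\le\delta_i\le0.99\,p_{0,i}^{3/2}$$
are valid. With any such floors, any $\epsilon>0$ and any choices in step 3, Algorithm 3 performs at least $2^{n-2}$ iterations. For every $k\le2^{n-2}$, the linear program has a unique solution and $U_k/L_k-1\ge2^{-O_R(n)}$.

The proof, which again uses Lemma 7, is in Appendix A. The last inequality shows that removing the test for binding floors from step 4 does not help. The number of iterations is still not polynomial in the input length and $\log(1/\epsilon)$.

### 4.2 An Upper Bound on the Number of Iterations

The convergence proof of a cutting plane method can be made quantitative by a standard packing argument. In $G$, the payoffs grow only logarithmically near the boundary of the simplex, so the packing can be very coarse there.

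**Theorem 10.** There is an absolute constant $C$ with the following property. For any game, any valid floors and any $\epsilon\in(0,1]$, the number of iterations of Algorithm 3 in which $U_k/L_k-1\ge\epsilon$ is at most
$$\big(C\epsilon^{-2}+C\log^*(1/\delta)\big)^n,\qquad\text{where }\delta\equiv\min_i\delta_i.$$

**Proof.** Against $\mathbf p_0$, a search of length $t$ finds the hider with unconditional probability at most $t/M$. Detection by time $T$ thus has probability at most $T/M$, and so $U_k\ge v^*\ge M/2$.

Let $\pi_i\equiv p_{0,i}+1/n$, so that $\sum_i\pi_i=2$. If $\xi$ is a Gittins search sequence against $\mathbf p$, then Lemma 4 and Jensen's inequality give
$$u(i,\xi)\le\sum_jw_jf(x_j/x_i)\le Mf(p_{0,i}/p_i)\le Mf(\pi_i/p_i).\tag{13}$$

Put $\sigma\equiv\epsilon/20$, and define
$$z_0=\delta/2,\qquad z_{r+1}=z_r+\frac{\sigma}{\max(1,f(1/z_r))}.$$
The *type* of a feasible $\mathbf p$ is the vector $(r_1,\ldots,r_n)$ for which $p_i/\pi_i\in[z_{r_i},z_{r_i+1})$.

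Suppose that $\mathbf p_k$ and $\mathbf p_l$ have the same type, where $k<l$. By (13), $|u(\mathbf p_k,\xi)-u(\mathbf p_l,\xi)|\le2\sigma M$ for both $\xi=\xi_k$ and $\xi=\xi_l$. Therefore
$$U_l\le u(\mathbf p_l,\xi_k)\le L_k+2\sigma M\le u(\mathbf p_k,\xi_l)+2\sigma M\le L_l+4\sigma M\le L_l+0.4\,\epsilon\,U_l,$$
which implies $U_l/L_l<1+\epsilon$. So each type accounts for at most one of the iterations being counted.

It remains to count the types. While $z_r<\exp(-1/\sigma)$, the number $\lambda_r\equiv\ln(1/z_r)$ exceeds $1/\sigma\ge20$, and
$$\lambda_{r+1}\le\ln\big(\lambda_r(1+\lambda_r)\big)\le3\ln\lambda_r.$$
This phase lasts $A=O(1+\log^*(1/\delta))$ steps. Every later step increases $z_r$ by at least $\sigma^2/2$. Since $\sum_ip_i/\pi_i\le n$, each type satisfies $\sum_ir_i\le nB$, where $B\equiv\lceil A+2/\sigma^2\rceil$. The number of types is therefore at most
$$\binom{nB+n}{n}\le\big(3(B+1)\big)^n.\qquad∎$$

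If the data have length polynomial in $n$ and $\delta_i=0.99\,\eta_i$, then (1) gives $\ln(1/\delta)\le2^{\mathrm{poly}(n)}$. Hence $\log^*(1/\delta)=O(\log^*n)$. For any fixed $\epsilon\in(0,1]$, the worst-case number of iterations needed to reach $U_k/L_k-1<\epsilon$ thus lies between $2^{n-4}$ and $2^{O(n\log\log^*n)}$.

## 5 Conclusion

Clarkson and Lin (2023) show that their algorithm always terminates. We have shown that it can take exponentially many iterations to do so, even in a game where the equalizing strategy used to initialize it is almost optimal. No tie-breaking rule avoids this, and neither does replacing their bound on the optimal hiding probabilities by a valid power law in $p_{0,i}$. For the suggested floors, fixed accuracy and data of polynomial length, our lower and upper bounds determine the exponent up to a factor $O(\log\log^*n)$.

These are lower bounds for one algorithm, and they do not suggest that the game itself is hard to solve. They use the prescribed initial repertoire and data that span exponentially wide ranges, so they are consistent with the good performance observed on random games. We do not know whether the algorithm is polynomial when the search times and detection probabilities lie in fixed compact ranges, or when each floor is within a constant factor of the optimal hiding probability.

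## Appendix A: Proof of Theorem 9

We keep the conventions of Section 3.3, with constants now allowed to depend on $R$. Let $d=n-2$, $K=16R$ and $\gamma_i=K^{i-2d-2}$. List the boxes in the order $Y,Z,1,\ldots,d$, with the data in Table 2. Then $M=w_Y+N^{-6}+\tilde O(N^{-8})$, and $1<M<1.1$.

**Table 2.** The game of Theorem 9.

| Box | $t$ | $\alpha$ | $w$ |
|---|---|---|---|
| $Y$ | $1$ | $1-N^{-3}$ | $1/(1-N^{-3})$ |
| $Z$ | $2N^{-12}$ | $2N^{-6}$ | $N^{-6}$ |
| Digit $i$ | $2N^{-13}/d$ | $\gamma_iN^{-5}$ | $2N^{-8}/(d\gamma_i)$ |

*The floors are valid.* Consider the sequence that searches each box $j\ne Y$ exactly $\lceil(\ln N)/\alpha_j\rceil$ times, then searches $Y$, and repeats. It shows that $u(\mathbf p)\le p_Y+\tilde O(1/N)$. Since $v^*>1$, every optimal strategy has $p_Y>x_Y>0.99\geq\delta_Y$.

If $x_j<N^{-3}x_Y$, then every Gittins search sequence visits $Y$ twice before $j$, so $u(j,\xi)>2>v^*$. By Proposition 2(i), every optimal strategy therefore has $x_j>0.99N^{-3}$ for $j\neq Y$. On the other hand, $\delta_j/w_j\le0.99\,w_j^{1/2}\le0.99N^{-3}$. This proves validity.

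*Coordinates and (C1).* For a digit $i$, let $z_i\equiv\delta_i/w_i$, so that $N^{-9R}\le z_i\le N^{-3}$. Since $F_Y(N^{3k})=k+w_Y$ for integers $k\ge0$, we have
$$\Lambda_i\equiv F_Y(1/z_i)-1\in[1,4R].$$
Set
$$\beta=\frac{N^{-8}}2,\qquad\kappa=2N^{-5},\qquad\nu=1,\qquad a_i=c_i=\frac{\gamma_i}{4\Lambda_i}.$$
These choices satisfy (C1). Define the coordinates by
$$x_Z=1+\frac{1-s}N,\qquad p_i=\delta_i+\frac{\beta}{\Lambda_i}\,y_i.$$
Then $x_i=z_i+d\,a_iy_i$ and $x_Y=1+\tilde O(N^{-3})$. On every cell, the floors of $Y$ and $Z$ hold, and each digit has $x_i\le1/2$.

Let $\xi_-$ and $\xi_+$ be the initial sequences that start at $Y$ and $Z$, respectively. Let $v_0$ be the value of $u(\mathbf p,\xi_-)$ at $(s,\mathbf y)=\mathbf 0$. We will use the identity
$$u(\mathbf p,\xi)=u(Y,\xi)+\sum_{j\ne Y}p_j\big(u(j,\xi)-u(Y,\xi)\big).\tag{14}$$

*Condition (C2).* Lemma 4(iii) gives $u(Y,\xi_-)=w_Y+\tilde O(N^{-9})$. For $j\ne Y$, apply Lemma 5(i) with $\alpha_j\le N^{-5}$ and $A_j+\rho_j=O(N^{-3})$ to obtain
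$$u(j,\xi_-)-u(Y,\xi_-)=N^{-6}+\tilde O(N^{-8}).$$
Since $\kappa\beta=N^{-13}$, identity (14) shows that $v_0=w_Y+\tilde O(N^{-9})$ and
$$V_-/\kappa=-s+\tilde O(1/N).$$

Passing from $\xi_-$ to $\xi_+$ moves $Y$ behind every other box in the tie-breaking order. In Lemma 5(ii) we have $\mu_{Yj}=t_j(1+O(N^{-3}))$, so
$$\frac{V_+-V_-}\kappa=2N(x_Y-x_Z)+\frac2d\sum_{i=1}^d(x_Y-x_i)+\tilde O(1/N)=2(s-\mathbf a\cdot\mathbf y)+\tilde O(1/N).$$
Because $\mathbf c=\mathbf a$, these are the forms required of $V_\pm$.

The initial sequence that starts at digit $l$ moves the digits $i\ge l$ ahead of all other boxes. On a cell, moving such a digit past $Y$ adds at least $0.4t_i$ to the payoff. Moving it past $Z$ adds a positive amount, and moving it past another digit $j$ subtracts at most $t_iw_j$. The $w_j$ of the digits sum to less than $0.4$, so this sequence has $V_\xi>V_-$. This proves (C2).

*Condition (C3).* Let $\xi$ be a Gittins search sequence against $(s',\mathbf y')\in Q_S$. At this point,
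$$r\equiv x_Z/x_Y=1+(1-s')/N+\tilde O(N^{-3}).$$
Before the first search of $Y$, the sequence searches no digit, and it searches $Z$ a total of $\ln r/\ln(1/q_Z)+O(1)$ times. With Lemma 4(iii), this gives
$$u(Y,\xi)=v_0+N^{-6}\ln r+\tilde O(N^{-9}).$$

All the numbers $x_j$ lie within a factor $N^{O(R)}$ of one another. So Lemma 4 gives $u(j,\xi)=F_Y(x_Y/x_j)+\tilde O(N^{-5})$ for every $j\ne Y$. For $i\in S$, the ratio $x_Y/x_i$ exceeds 1 and is $\tilde O(1)$. Hence, with errors $\tilde O(N^{-3})$,
$$u(Z,\xi)=1/r,\qquad u(i,\xi)=1\ \text{ for }i\in S,\qquad u(i,\xi)=1+\Lambda_i\ \text{ for }i\notin S.$$
Substituting in (14) and expanding in $1/N$ yields
$$\begin{aligned}V_\xi&=2N^2\Big[\ln r+\Big(1+\frac{1-s}N\Big)\Big(\frac1r-1\Big)\Big]+\sum_{i\notin S}y_i+\tilde O(1/N)\\&=(1-s')^2-2(1-s')(1-s)+\sum_{i\notin S}y_i+\tilde O(1/N).\end{aligned}$$
This is (C3) with $h(s)=-(1-s)^2$.

Lemma 7 now gives the number of iterations and the uniqueness of the solutions. For $k\le2^d$ it also gives $U_k\ge v_0-\beta\tau$, while (C3) gives $L_k\le v_0-0.97\beta$. Since $L_k\le M<1.1$, we obtain $U_k/L_k-1\ge N^{-9}=2^{-O_R(n)}$. ∎
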